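\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Nset}{\mathbb{N}_0}
\newcommand{\Npos}{\mathbb{N}_+}
\newcommand{\sd}{\mathcal{S}}
\newcommand{\lA}{\underline{A}}
\newcommand{\uA}{\overline{A}}
\newcommand{\mon}[2]{\langle #1,\,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{notation}[thm]{Notation}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Time windows over intervals of max-plus series: enclosure and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with live max-plus linear systems whose entries are unknown, time-invariant, causal power series. Each entry lies in an interval with periodic bounds, and these bounds are ultimately at most $w$ time units apart. The aim is to find the least $D$ such that the time window $x_f\preceq D\odot x_g$ is met by every system of the interval. An algorithm is given which decides whether $D$ is finite and, if so, encloses it in an interval of length $w$. It is then proved that, for every $w\geq1$, no algorithm can guarantee an enclosure of length less than $w/2$. In particular, it is undecidable whether a given window holds for all the systems, even in a fixed dimension and when every entry is known to within one time unit. Finally, $D$ is computed exactly when transition $f$ has only finitely many possible throughputs.
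\end{abstract}

\end{frontmatter}

\section{Introduction}

Timed event graphs are linear systems over an idempotent semiring of power series \cite{BCOQ}. A component which is not exactly known can be described by an interval of series (see e.g. \cite{LHCJ04,HCLL09,LCH14}). Interval analysis behaves very well in this setting. Litvinov and Sobolevski\u{\i} \cite{LS01} showed that it is exact for order preserving computations, such as the solution $x=A^\ast u$ of the state equation: it is enough to work with the two bounds.

In many applications the state must also respect time windows, which are written $x\preceq B\odot x$ with a dual product $\odot$. Brunsch, Hardouin, Maia and Raisch \cite{BHMR12} gave, under a sufficient condition, a projector onto the solutions of $A\otimes X\preceq X\preceq B\odot X$. They extended it to semirings of intervals, with a view to controlling uncertain systems under constraints. The order of those semirings compares lower bounds with lower bounds and upper bounds with upper bounds. However, the unknown system appears on both sides of a window, which may therefore hold at the two bounds and fail between them. A guarantee for an uncertain system requires an answer to the following question: does the window hold for \emph{every} system of the interval?

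We study this question for live systems whose entries are causal series lying between periodic bounds, the bounds being ultimately at most $w$ time units apart. As in \cite{BHMR12}, an interval is the set of all series between its bounds. The unknown components are thus time-invariant, and the size of their realizations is not limited. Let $D$ be the supremum, over all these systems, of the separation $x_f(n)-x_g(n)$ between two transitions. Three results are proved.
\begin{enumerate}
\item One can decide whether $D$ is finite and, if so, compute $\tau$ with $\tau\leq D\leq\tau+w$ (Theorem \ref{thm:enclosure}). The error depends neither on the size of the system nor on its feedback loops.
\item For every $w\geq1$, no algorithm separates the case $D\geq w$ from the case $D\leq\lfloor w/2\rfloor$, even in a fixed dimension depending on $w$ (Theorem \ref{thm:undecidable}).
\item $D$ is exactly computable if the throughput of $f$ takes finitely many values over the interval (Theorem \ref{thm:exact}).
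\end{enumerate}
The first result is therefore optimal for $w=1$, and optimal within a factor two for every $w$. The second one also shows that no algorithm recognizes the inputs which respect a window for all the systems. No claim is made about the efficiency of the algorithms.

The closest earlier results concern other models. For systems which are exactly known, the existence of a trajectory respecting all windows is decidable in polynomial time \cite{ZR25}. For delays chosen anew in an interval at each occurrence, exact separations are computed in \cite{HBAB95}, and reachability is studied in \cite{MAA22}. Acyclic networks with interval durations are treated in \cite{FZDF10}. These methods do not cover an unknown series which acts in the same way at each passage through a loop. Hilbert's tenth problem was used by Krob \cite{Krob94} to prove that equality of max-plus rational series in non-commuting variables is undecidable. Here there is a single variable, and each periodic system can be checked: the difficulty comes only from the interval.

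The paper is arranged as follows. Section \ref{sec:prelim} collects facts on periodic series and semilinear sets. Section \ref{sec:windows} states the problem and describes the state in terms of runs in a graph. The enclosure is obtained in Section \ref{sec:enclosure} and undecidability in Section \ref{sec:undec}. Section \ref{sec:exact} deals with exact computation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Periodic series}

We write $\Nset=\{0,1,\ldots\}$ and $\Npos=\{1,2,\ldots\}$.

\begin{defn}[Semiring of series, \cite{BCOQ}]
$\sd=\gamma^\ast\overline{\Zset}_{\max}[\![\gamma]\!]$ is the set of non-decreasing mappings $a:\Zset\to\Zset\cup\{\varepsilon,\top\}$, where $\varepsilon=-\infty$ and $\top=+\infty$. Its operations are
$$(a\oplus b)(n)=\max(a(n),b(n)),\qquad (a\otimes b)(n)=\sup_{i+j=n}(a(i)+b(j)),$$
with $\varepsilon$ absorbing, and $\preceq$ is the pointwise order. The monomial $t\gamma^n$ equals $\varepsilon$ before index $n$ and $t$ from index $n$ on. The unit is $e=0\gamma^0$. For a square matrix, $A^\ast=\bigoplus_{i\geq0}A^i$.
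\end{defn}

\begin{defn}[Dual product, \cite{BHMR12}]
For a monomial and a series, $(\tau\gamma^\nu\odot a)(n)=\tau+a(n-\nu)$. If the entries of $B$ are monomials or $\top$, then $(B\odot x)_i=\bigwedge_j b_{ij}\odot x_j$, with $\top$ absorbing.
\end{defn}

\begin{defn}[Causal series, periodic series]
A series $a$ is \emph{causal} if $a(n)=\varepsilon$ for $n<0$ and $a(n)\in\Nset\cup\{\varepsilon\}$ for all $n$. It is \emph{periodic} if it is causal and $a(n+P)=a(n)+\rho P$ for some $P\geq1$, some $\rho\geq 0$ and all large $n$. If $a\neq\varepsilon$, the rational number $\rho$ is its \emph{rate}, i.e., the inverse of its throughput.
\end{defn}

Sums and products of periodic series are periodic and computable. The same holds for the star of a periodic matrix when no coefficient $\top$ arises, and the order between periodic series is decidable \cite{BCOQ,Gaubert92,BT08}.

\subsection{Semilinear sets}

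A subset of $\Zset^r$ is \emph{linear} if it has the form $z_0+\Nset z_1+\cdots+\Nset z_q$. It is \emph{semilinear} if it is a finite union of linear sets.

\begin{thm}[\cite{GS66,Parikh66,ES69}]\label{thm:semilinear}
The semilinear sets are, effectively, the sets definable in Presburger arithmetic. If the arcs of a finite graph are labelled by semilinear subsets of $\Zset^r$, then the sums of labels along the walks between two given nodes form a computable semilinear set.
\end{thm}

\begin{thm}[{\cite[Th.~3]{MS25}, see also \cite{BGW17}}]\label{thm:parametric}
Consider a Boolean combination of linear inequalities and of linear congruences with fixed moduli, whose coefficients are integer polynomials in one parameter $p$. It is decidable whether it has an integer solution for some $p\in\Zset$.
\end{thm}

Two lemmas will be needed. The first one rests on the usual exchange argument for knapsack problems.

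\begin{lem}\label{lem:exchange}
Let $\Gamma\subseteq\Zset\times\Nset^r$ be semilinear. For $p,n\in\Zset$ and $a\in\Nset^r$, the condition ``there is $(p,y)\in\Gamma$ with $y\cdot a\leq n$'' is equivalent to a computable formula of the kind considered in Theorem \ref{thm:parametric}, with parameter $p$ and unknowns $a,n$.
\end{lem}
\begin{pf}
We may assume that $\Gamma$ is the set of the points $(p_0,y_0)+\sum_i m_i(p_i,y_i)$ with $m_i\in\Nset$. Generators with $p_i=0$ can be dropped, since $y_i\cdot a\geq0$. Let $Q=\max_i|p_i|$. Among the vectors $m$ which give first coordinate $p$ and minimize $y\cdot a$, take the lexicographically least one.

Suppose that $m_i,m_j\geq Q$ with $i\neq j$. Let $\xi_i=p_j$ and $\xi_j=-p_i$, the other entries of $\xi$ being zero. Both $m+\xi$ and $m-\xi$ are feasible, hence optimal, and one of them precedes $m$. This is a contradiction, so all the $m_i$ but at most one are smaller than $Q$.

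There are finitely many choices for the exceptional index $i$ and for the other multipliers. For each of them $m_i=(p-p')/p_i$, where $p'$ is a constant. The condition then says that this number is a non-negative integer and that $(y'+m_iy_i)\cdot a\leq n$, where $y'$ is a constant vector. This has the required form. \qed
\end{pf}

\begin{lem}\label{lem:generic}
Let $Z,\Gamma\subseteq\Nset^{1+r}$ be semilinear. It is decidable whether, for every $(n,a)\in Z$, there is $(c_0,c)\in\Gamma$ with $n=c_0+c\cdot a$.
\end{lem}
\begin{pf}
We use induction on the number of linear components of $\Gamma$. If there is none, the question is whether $Z$ is empty. Otherwise, treat each linear component of $Z$ separately and parametrize it by $y\in\Nset^q$. A component of $\Gamma$ then gives the condition
\begin{equation}\label{eq:generic}
n(y)\in\phi_0(y)+\Nset\phi_1(y)+\cdots+\Nset\phi_l(y),
\end{equation}
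where $n$ and the $\phi_j$ are affine forms with coefficients in $\Nset$. The forms $\phi_j$, $j\geq1$, which are identically zero are deleted.

Suppose that, in some component, a form $\phi_j$ with $j\geq1$ is a constant $Q>0$. The multipliers of the other forms can then be taken smaller than $Q$, so (\ref{eq:generic}) is a Presburger condition. Remove from $Z$ the points which satisfy it, remove this component from $\Gamma$, and apply the induction hypothesis.

In the remaining case no $\phi_j$, $j\geq1$, is constant. On the box $[Y,2Y]^q$, $Y\geq1$, we have $\phi_j(y)\geq Y$ and $n(y)\leq n(2,\ldots,2)Y$. Hence the multipliers are at most $n(2,\ldots,2)$, and on the box the conditions (\ref{eq:generic}) reduce to a finite list of affine equations which does not depend on $Y$. If one of them is an identity, the answer is yes. If not, they do not cover the $(Y+1)^q$ integer points of the box when $Y$ is large, and the answer is no. \qed
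\end{pf}

\section{The inequality $x\preceq B\odot x$ over an interval of systems}\label{sec:windows}

\subsection{Worst-case separation}

\begin{defn}[Interval system]\label{def:system}
An \emph{interval system} is an interval $\mathbf{A}=[\lA,\uA]$, whose bounds are $d\times d$ matrices of periodic series, together with three nodes $s,f,g$. There is an arc $\alpha$ from $j$ to $i$ when $\uA_{ij}\neq\varepsilon$, and $A_\alpha$ stands for $A_{ij}$. The nodes $f$ and $g$ differ from $s$ and are reachable from it. Two assumptions are made.
\begin{itemize}
\item[(H1)] The system is \emph{live}: no coefficient of $\uA^{\,\ast}$ equals $\top$.
\item[(H2)] The \emph{width} $w=\max_\alpha\limsup_n\,(\uA_\alpha(n)-\lA_\alpha(n))$ is finite. Equivalently, the two bounds of each arc $\alpha$ are non-zero and have the same rate $\rho_\alpha$.
\end{itemize}
A \emph{plant} is a causal matrix $A$ with $\lA\preceq A\preceq\uA$. Its state is $x^A_i=A^\ast_{is}$, and the \emph{worst-case separation} is
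$$D=\sup\{x^A_f(n)-x^A_g(n)\mid A\text{ is a plant and }x^A_f(n)\neq\varepsilon\}\in\Zset\cup\{+\infty\}.$$
\end{defn}

\begin{rem}
$D\leq\tau$ means that $x^A_f\preceq\tau\odot x^A_g$ for all plants. By linearity, this inequality then holds for every input applied at $s$. A given vector of periodic inputs is represented by arcs leaving a new node $s$. A window $x_i\preceq\tau\gamma^\nu\odot x_j$ is represented by arcs $i\to f$ and $j\to g$ to new nodes, with weights $\gamma^{\max(-\nu,0)}$ and $\gamma^{\max(\nu,0)}$. Hence the validity of $x\preceq B\odot x$ for all plants amounts to finitely many conditions $D\leq\tau$.
\end{rem}

\begin{exmp}
Let $s\to f$ and $s\to g$ be two independent delays in $[0,1]$. The separation is $0$ for $\lA$ and for $\uA$, but $D=1$. Comparing $x_f^{\uA}$ with $x_g^{\lA}$ is safe, but it may be useless. Indeed, let $f$ and $g$ both copy a transition which has a loop $[1\gamma,2\gamma]$. This comparison gives $+\infty$, whereas $D=0$.
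\end{exmp}

\subsection{Runs}

\begin{defn}[Step, run]
A \emph{step} of a plant $A$ is a triple $(\alpha,n,t)$ with $0\leq t\leq A_\alpha(n)$. It has \emph{length} $n$ and \emph{time} $t$, and it is \emph{admissible} if $t\geq\lA_\alpha(n)$. A \emph{run} is a sequence of steps along a walk. Its length and its time are the sums of those of its steps.
\end{defn}

By definition of the star, $x_i^A(n)$ is the greatest time of a run from $s$ to $i$ of length at most $n$. If $i\neq s$ and $x_i^A(n)\neq\varepsilon$, it is attained by a run of length exactly $n$ whose steps have the form $(\alpha,n',A_\alpha(n'))$. Such a run is called \emph{optimal}.

For a finite set $T$ of admissible steps of $\uA$, let $A_T$ be obtained from $\lA$ by adding $t\gamma^n$ on arc $\alpha$ for each $(\alpha,n,t)\in T$. This is a periodic plant, and it is the least plant having these steps. Its state can be computed with the steps of $\lA$ and those of $T$ only. Taking for $T$ the steps of an optimal run shows that $D$ does not change if only periodic plants are allowed.

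We fix computable integers $n_0,P,C_0\geq1$ with the following properties. Both bounds $a$ of each arc $\alpha$ satisfy $a(n)\neq\varepsilon$ and $a(n+P)=a(n)+\rho_\alpha P$ for $n\geq n_0$. Every admissible step satisfies
\begin{equation}\label{eq:C0}
|t-\rho_\alpha n|\leq C_0 .
\end{equation}
Note that $\uA_\alpha(n)-\lA_\alpha(n)\leq w$ for all $n\geq n_0$.

Let $i\neq s$ be reachable from $s$. An arc is \emph{relevant} for $i$ if it lies on a walk from $s$ to $i$. Let $\rho_i(A)$ be the supremum of the rates of the relevant arcs and of the ratios $t/n$, $n>0$, of the runs of $A$ around elementary circuits of relevant arcs. The next lemma shows that $\rho_i(A)$ is the inverse of the throughput of $i$.

\begin{lem}\label{lem:linear}
Every run of $A$ along arcs relevant for $i$ satisfies $t\leq\rho_i(A)n+dC_0$. There is a computable integer $C$, independent of the plant, such that $|x_i^A(n)-\rho_i(A)n|\leq C$ whenever $x_i^A(n)\neq\varepsilon$. Consequently, either $D=+\infty$ or $D\leq2C$.
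\end{lem}
\begin{pf}
A run splits into an elementary path and elementary circuits. By (H1), a circuit of length $0$ has time $0$. The first claim follows from (\ref{eq:C0}), and it gives the upper bound on $x_i^A$.

Consider a run $(n_c,t_c)$, $n_c>0$, around an elementary circuit of relevant arcs. Let $\alpha$ be an arc of greatest rate on it. Then $t_c/n_c\leq\rho_\alpha+dC_0/n_c$. In particular $\rho_i(A)\leq\rho^+:=\max_{\alpha'}\rho_{\alpha'}+dC_0$.

For $n\geq2dn_0$, write $n-2dn_0=qn_c+n'$ with $0\leq n'<n_c$. Take a walk from $s$ to $i$ through $\alpha$ with at most $2d$ arcs. Give length $n_0$ to each arc, add $n'$ to the step on $\alpha$, and insert $q$ turns of the circuit. This gives
$$x_i^A(n)\geq qt_c+\rho_\alpha n'-C_0\geq(t_c/n_c)(n-2dn_0)-(d+1)C_0 .$$
Without the circuit, the same construction gives $x_i^A(n)\geq\rho_\alpha(n-2dn_0)-C_0$ for every relevant arc $\alpha$. For $n<2dn_0$ we use $x_i^A(n)\geq0$. Thus any $C\geq2dn_0\rho^++(d+1)C_0$ is suitable.

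If $D$ is finite, every plant satisfies $\rho_f(A)\leq\rho_g(A)$, and $x_g^A(n)\neq\varepsilon$ whenever $x_f^A(n)\neq\varepsilon$. Hence $D\leq2C$. \qed
\end{pf}

\begin{notation}[Skeletons]\label{not:skeleton}
Let $N\geq n_0$, and let $\lambda\geq0$ satisfy $P\lambda\in\Zset$. A step is \emph{short} if its length is less than $N$, and \emph{long} otherwise. The \emph{score} of a step or of a run is the integer $P(t-\lambda n)$.

If $\rho_\alpha=\lambda$ and $n\geq n_0$, the \emph{elongation} of $(\alpha,n,t)$ by $a\in\Nset$ is $(\alpha,n+Pa,t+\lambda Pa)$. Elongation preserves the score and admissibility. Every long admissible step on such an arc is an elongation of a unique admissible step with length in $[N,N+P)$, called its \emph{reduced} step. There are finitely many short admissible steps and finitely many reduced steps.

Let $T$ be a set of short admissible steps, and let $\kappa_1,\ldots,\kappa_r$ be reduced steps. A \emph{skeleton} is a run from $s$ made of steps of $A_T$ and of marked copies of the $\kappa_j$. We write $\ell$ for its length and $c_j$ for the number of copies of $\kappa_j$. If each copy of $\kappa_j$ is elongated by $a_j$, the score is unchanged and the length becomes $\ell+Pc\cdot a$.
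\end{notation}

The steps of a periodic matrix on a given arc form a semilinear set. By Theorem \ref{thm:semilinear}, the triples (score, $\ell$, $c$) of the skeletons ending at a given node therefore form a computable semilinear set. This remains true if at least one step is required to belong to a given semilinear set.

\section{Enclosure of the worst-case separation}\label{sec:enclosure}

In this section it is shown that $D$ can be computed up to the width. The idea is to replace one long step of a run to $g$ by a step of $\lA$. This costs at most $w$, and the new step can be elongated at will. Equalities between lengths then become inequalities, to which Lemma \ref{lem:exchange} applies.

\begin{lem}\label{lem:long}
There is a computable $N\geq n_0$ such that, in every optimal run of every plant, all the long steps lie on arcs of the same rate.
\end{lem}
\begin{pf}
Choose an integer $L\geq 1$ such that $(\rho_{\alpha'}-\rho_\alpha)L>4C_0$ whenever $\rho_{\alpha'}>\rho_\alpha$, and let $N=n_0+L$. Suppose that a run has a long step on $\alpha$ and a step on $\alpha'$, with $\rho_{\alpha'}>\rho_\alpha$. By (\ref{eq:C0}), moving length $L$ from the first step to the second one increases the time. So the run is not optimal. \qed
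\end{pf}

\begin{proposition}\label{prop:gap}
There is an algorithm which, given an interval system and $\tau\in\Zset$, returns one of the statements ``$D>\tau$'' and ``$D\leq\tau+w$'', the returned statement being true.
\end{proposition}
\begin{pf}
Take $N$ from Lemma \ref{lem:long}. First examine the finitely many periodic plants $A_T$, where $T$ is a set of short admissible steps. If one of them has a separation greater than $\tau$, return ``$D>\tau$''. Assume from now on that none has.

Consider the finitely many choices of $T$, of an arc rate $\lambda$, and of distinct reduced steps $\kappa_1,\ldots,\kappa_r$ on arcs of rate $\lambda$. A step $(\alpha,n,\lA_\alpha(n))$ with $\rho_\alpha=\lambda$ and $n\geq n_0$ is called \emph{elastic}. Its elongations are steps of every plant. For $p\in\Zset$, $n\in\Nset$ and $a\in\Nset^r$, define two conditions.
\begin{itemize}
\item $\Phi_f(p,n,a)$: some skeleton ending at $f$ contains a marked step, has score at least $p$, and satisfies $n-\ell-Pc\cdot a\in P\Nset$.
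\item $\Phi_g(p,n,a)$: some skeleton ending at $g$ contains an elastic step, has score at least $p$, and satisfies $n-\ell-Pc\cdot a\in P\Nset$.
\end{itemize}
With $p'=p-P(\tau+w)$, consider the formula
\begin{equation}\label{eq:theta}
\Phi_f(p,n,a)\quad\text{and}\quad\text{not }\Phi_g(p',n,a)\quad\text{and}\quad P\big(x_g^{A_T}(n)-\lambda n\big)<p'.
\end{equation}
Fix the residue of $n$ modulo $P$. Then $\Phi_f$ and $\Phi_g$ have the form treated in Lemma \ref{lem:exchange}, with $y=(\ell,c)$ and cost vector $(1,Pa)$. The third condition is a Presburger condition, since $x_g^{A_T}$ is periodic. By Theorem \ref{thm:parametric}, we can decide whether (\ref{eq:theta}) has a solution for some choice. We return ``$D>\tau$'' if it has one, and ``$D\leq\tau+w$'' otherwise.

\emph{If $D>\tau+w$, then (\ref{eq:theta}) has a solution.} Take a plant $A$ and an optimal run $\pi$ to $f$, of length $n$ and time $t>x_g^A(n)+\tau+w$. Let $T$ be the set of its short steps. Since $A_T\preceq A$ and $A_T$ passed the first test, $\pi$ has a long step. By Lemma \ref{lem:long}, its long steps lie on arcs of one rate $\lambda$. Let $\kappa_1,\ldots,\kappa_r$ be their reduced steps, let $a_j$ be the least elongation of $\kappa_j$ which occurs in $\pi$, and let $p$ be the score of $\pi$.

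Then $\Phi_f(p,n,a)$ holds, and the third condition follows from $A_T\preceq A$. Suppose that $\Phi_g(p',n,a)$ holds. Elongate the marked steps of its skeleton according to $a$, and elongate an elastic step until the length is $n$. The result is a run of $A$ to $g$ with time at least $t-\tau-w$, which is a contradiction.

\emph{If (\ref{eq:theta}) has a solution, then $D>\tau$.} Take the skeleton given by $\Phi_f$ and elongate its marked steps according to $a$. Elongate one of them further, until the length is $n$. This gives a run to $f$ with time $t\geq\lambda n+p/P$. Let $A$ be obtained from $A_T$ by adding the elongated steps of this run. Then $x_f^A(n)\geq t$.

Suppose that $x_g^A(n)\geq t-\tau$. Take a run to $g$, of length at most $n$ and time at least $t-\tau$, made of steps of $A_T$ and of added steps. By the third condition, it contains an added step. Replace one such step by the elastic step on the same arc whose length brings the total to $n$. This step is at least as long as the old one, so the time decreases by at most $w$, and the score is now at least $p'$. Every other added step is an elongation of some $\kappa_j$ by at least $a_j$. Replacing these steps by marked ones gives a skeleton which proves $\Phi_g(p',n,a)$, a contradiction. Hence $x_f^A(n)-x_g^A(n)>\tau$. \qed
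\end{pf}

\begin{thm}\label{thm:enclosure}
There is an algorithm which, given an interval system of width $w$, decides whether $D$ is finite and, if so, returns an integer $\tau$ with $\tau\leq D\leq\tau+w$.
\end{thm}
\begin{pf}
Start from $\tau=x_f^{\lA}(n)-x_g^{\lA}(n)$, for some $n$ at which both terms are finite. Then $\tau\leq D$. Apply Proposition \ref{prop:gap}. If it returns ``$D\leq\tau+w$'', stop. Otherwise increase $\tau$ by one, which preserves $\tau\leq D$, and repeat. If $\tau$ exceeds $2C$, then $D=+\infty$ by Lemma \ref{lem:linear}. \qed
\end{pf}

\section{Undecidability}\label{sec:undec}

In this section it is shown that an error proportional to the width cannot be avoided. Hilbert's tenth problem is first restated in terms of sums of $k$ terms. These sums are then realized by $k$ passages through uncertain loops.

\subsection{Arithmetic with repeated sums}

\begin{defn}[Sum system]
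A \emph{sum system} has unknowns $k,v_1,\ldots,v_m\in\Npos$. We put $v_0=0$. For a non-empty set $V\subseteq\{0,\ldots,m\}$, let $kV$ be the set of all sums of $k$ terms $v_l$ with $l\in V$, repetitions being allowed. The system consists of finitely many
\begin{itemize}
\item \emph{equations} $v_i+v_j=v_l$, where $i,j,l\geq1$ are distinct;
\item \emph{exclusions} $v_j\notin kV+Z$, where $j\geq1$ and $Z\subseteq\Nset$ is finite or cofinite.
\end{itemize}
\end{defn}

The use of two consecutive divisors in the next proof goes back to J.~Robinson \cite{Robinson49}; see also \cite{PR22} for undecidable problems built on divisibility.

\begin{lem}\label{lem:arith}
Let $W\subseteq\Npos$ be recursively enumerable. There are sum systems $\Sigma_\nu$, $\nu\in\Npos$, which differ only by one exclusion $v_1\notin k\{0\}+(\Nset\setminus\{\nu\})$, and have the following property. If $\nu\in W$, then $\Sigma_\nu$ has a solution for every large enough $k$. If $\nu\notin W$, it has no solution.
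\end{lem}
\begin{pf}
We express more and more relations, using auxiliary unknowns.

(i) The exclusion with $V=\{0\}$ and $Z=\Nset\setminus\{\nu\}$ says that $v_j=\nu$. The equations $v_i+y=z$ and $v_j+y=z$ say that $v_i=v_j$. Hence all linear equations and inequalities between unknowns can be expressed.

(ii) The exclusion with $V=\{l\}$ and $Z=\Npos$ says that $v_j\leq kv_l$.

(iii) The sums of $k$ terms from $\{0,1\}$ are $0,\ldots,k$. So $v_j=k$ is expressed by $v_j\leq k\cdot1$ together with the exclusion of $v_j+1$ from this set. From now on, $k$ may appear in linear constraints.

(iv) Let $k+2\leq\xi\leq2k+3$. The sums of $k$ terms from $\{0,1,\xi,\xi+1\}$ form the set $E=\{q\xi+j\mid0\leq q,j\leq k\}$. We claim that $y\in\{\xi,2\xi,\ldots,k\xi\}$ if and only if
$$2\leq y\leq k\xi,\qquad y-1\notin E,\qquad y+k+1\notin E .$$
If $\xi$ divides $y$, the residues of $y-1$ and $y+k+1$ modulo $\xi$ exceed $k$, so these numbers are not in $E$. Conversely, let $y=q\xi+j\leq k\xi$ with $0<j<\xi$, so that $q<k$. If $j\leq k+1$, then $y-1\in E$. If $j\geq k+2$, then $y+k+1=(q+1)\xi+(j+k+1-\xi)\in E$.

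(v) Let $z\leq k$ and $k+2\leq\xi\leq2k+2$. By (iv), we can require that $y=q\xi$ and $y+z=q'(\xi+1)$ for some $1\leq q,q'\leq k$. Then $(q'-q)\xi=z-q'$ and $|z-q'|<\xi$, so $q=q'=z$. This expresses $y=z\xi$.

(vi) For $v_i,v_j\leq k$, the relation $v_l=v_iv_j$ is now expressed by $v_l+v_i(k+2)=v_i(k+2+v_j)$.

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}, there is a fixed system of additions, multiplications and constants which is solvable in positive integers with $v_1=\nu$ exactly when $\nu\in W$. Its translation by (i)--(vi) is the required system. \qed
\end{pf}

\subsection{The interval system}\label{sec:construction}

Fix $w\geq1$ and a sum system with $m\geq1$. Let
$$r=\lceil w/2\rceil,\quad b=2mr+1,\quad R=2b,\quad q=(R+1)b+1,\quad M=2q^{b+1}+1,\quad\omega=4R+1 .$$
The \emph{gain} of a step or of a run is $2t/w-\omega n$. For $p\equiv n\pmod2$, let $\mon{n}{p}$ be the monomial of length $n$ and gain $p$, i.e., $\frac w2(\omega n+p)\gamma^n$. Since $\omega$ is odd, its time is a multiple of $w$.

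\paragraph{Uncertain arcs}
There are $b$ uncertain arcs, called \emph{blocks}. The \emph{plain} blocks are $Y_l^c$, and the \emph{loop} blocks are $L_0$ and $L_l^c$, for $1\leq l\leq m$ and $1\leq c\leq r$. The index $c$ distinguishes $r$ copies, and $L_0^c$ means $L_0$. The blocks are numbered $\beta_1,\ldots,\beta_b$ in any order. Block $\beta$ goes from a node $\beta^-$ to a node $\beta^+$, all these nodes being distinct. There are four more nodes $s,f,g,o$.

All blocks have the lower bound $h=\bigoplus_{n\geq1}\mon{n}{p_n}$, where $p_n$ has the parity of $n$ and
$$p_n\in\{-1,-2\}\ \text{ if }M\text{ divides }n,\qquad p_n\in\{-2R-1,-2R-2\}\ \text{ otherwise}.$$
Note that $h(n+1)\geq h(n)+w$ and $p_{n+2M}=p_n$. A step is said to have \emph{size} $v\in\Npos$ if it has length $2M^2v$ on a plain block, or length $M^2(2v+1)$ on a loop block. The upper bound of a block is $h(n)+w$ at these lengths, and $h(n)$ elsewhere. Any pointwise choice between the two bounds is non-decreasing.

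The \emph{deficit} of a step $(\beta,n,t)$ which has a size is $h(n)+w-t$. The step is \emph{full} if its deficit is zero. A full step has gain $0$ on a plain block and gain $1$ on a loop block.

\paragraph{Tests}
A \emph{test} is a pair $(\mu,Z)$, where $\mu=\sum_\beta\mu_\beta\,\beta$ is a formal sum of blocks with coefficients in $\Nset$, and $Z\subseteq\Nset$. Let $|\mu|=\sum_\beta\mu_\beta$. Let $\mathcal Y$ be the sum of the plain blocks, $\mathcal L$ the sum of the loop blocks, and $\mathcal U=\mathcal Y+\mathcal L$. The following tests are used, for all $1\leq l\leq m$ and all copies $c,c'$.
\begin{itemize}
\item[(T1)] $(\mathcal U+Y_l^c-Y_l^{c'},\Npos)$. This includes $(\mathcal U,\Npos)$.
\item[(T2)] $(\mathcal U\pm(Y_i^1+Y_j^1-Y_l^1),\Npos)$, for each equation $v_i+v_j=v_l$.
\item[(T3)] $(\mathcal U\pm(L_l^c-Y_l^{c'}),\Npos)$.
\item[(T4)] $(2\mathcal Y-Y_j^1+\sum_{i\in V'}L_i^{c_i},Z)$, for each exclusion $v_j\notin kV+Z$, each non-empty $V'\subseteq V$ and each choice of copies $c_i$.
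\end{itemize}
There are also two \emph{weak tests}, $(\mathcal L,\Nset)$ and $(L_0,\Nset)$. In all cases $|\mu|\leq R$.

\paragraph{Certain arcs}
Let $\theta_{\beta_i}=2q^i$ and $\mu\cdot\theta=\sum_\beta\mu_\beta\theta_\beta$. The other arcs are exactly known, and they have the following weights.
$$\begin{array}{ll}
s\to\beta_1^-\text{ and }\beta_i^+\to\beta_{i+1}^-\ \text{(the \emph{chain})} & \mon{2}{0}\\
\beta_b^+\to f & \mon{2M^2-2b}{0}\\
\beta_b^+\to g & \mon{2M^2-2b-2M}{0}\oplus\mon{2M^2-2b+2M}{0}\\
\beta^+\to\beta^-,\text{ for each loop block }\beta & e\\
s\to o\text{ and }\beta^+\to o,\text{ for each block }\beta & e\\
o\to\beta^-,\text{ for each block }\beta & \mon{\theta_\beta}{-2}\oplus\mon{\theta_\beta+2M}{-2}\\
s\to g & \bigoplus_{n\geq0}\mon{n}{R+(n\bmod2)}
\end{array}$$
Finally, the weight of $o\to g$ is the sum, over all tests $(\mu,Z)$ and all $z\in Z$, of the monomials
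$$\mon{2M^2(1+z)-\mu\cdot\theta}{2|\mu|},$$
with gain $2|\mu|-2$ instead of $2|\mu|$ for the weak tests.

All these series are periodic. Every circuit contains a block, and steps on blocks have positive length, so (H1) holds. The width is $w$. In this section, steps on certain arcs are taken among the listed monomials, and steps on blocks have the form $(\beta,n,A_\beta(n))$. Such steps suffice to compute the state.

\paragraph{Selections}
A \emph{selection} is a multiset of block steps which all have a size. Suppose that it has $k$ steps on loop blocks, total size $S$ and total deficit $\Delta$, and put $n(k,S)=M^2(2+k+2S)$. A run which follows the chain to $f$, and whose block steps form this selection, has
\begin{equation}\label{eq:chain}
\text{length }n(k,S)\quad\text{and gain }k-2\Delta/w .
\end{equation}
The selection \emph{fits} $\mu$ if it has exactly $\mu_\beta$ steps on each plain block $\beta$, at least $\mu_\beta$ steps on each loop block $\beta$, and no step on a block with $\mu_\beta=0$. In that case its steps can be arranged into a run which starts with $s\to o$ and makes $\mu_\beta$ excursions from $o$ to each block $\beta$, using the monomial $\mon{\theta_\beta}{-2}$. If this run ends at $g$ with the monomial of a test $(\mu,Z)$ and of $z\in Z$, it has
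\begin{equation}\label{eq:hub}
\text{length }n(k,S+z)\quad\text{and gain }k-2\Delta/w ,
\end{equation}
the gain being smaller by $2$ for a weak test.

\subsection{Correctness of the construction}

\begin{proposition}\label{prop:complete}
If the sum system has a solution with $k>R+1$, then $D\geq w$.
\end{proposition}
\begin{pf}
Let $\sigma=v_1+\cdots+v_m$ and $a=2r\sigma+1$. Let $A$ be the plant in which each block equals $h$ except at one length, where it has a full step. This step has size $v_l$ on $Y_l^c$, size $a+v_l$ on $L_l^c$, and size $a$ on $L_0$. Follow the chain to $f$ with full steps, and repeat $L_0$ until there are $k$ loop steps. The total size is $S=ka+2r\sigma$. By (\ref{eq:chain}), this run has length $n=n(k,S)$ and gain $k$. Let $t$ be its time. All the coefficients of $A$ are multiples of $w$, so it suffices to prove that $x_g^A(n)<t$.

Suppose that a run to $g$ has length $n'\leq n$ and time at least $t$. Its gain is at least $k+\omega(n-n')$. It is not the arc $s\to g$, since $k>R+1$. It has at most $k$ full loop steps, because $(k+1)M^2(2a+1)>n$. The only other step which can have a positive gain is the last one, and this gain is at most $2R<\omega$. Hence $n'=n$, and the gain of the run is at least $k$.

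Suppose that the last arc is $\beta_b^+\to g$. Then no step has a negative gain, so the run follows the chain and all its block steps are full. Its length is congruent to $\pm2M$ modulo $M^2$, whereas $M^2$ divides $n$. This is impossible.

So the last arc is $o\to g$, with the monomial of some test $(\mu,Z)$ and some $z\in Z$. The negative gains add up to at least $-2R$. Therefore every block step has a length divisible by $M$, and there are at most $R$ steps on the arcs $o\to\beta^-$. Let $j_i$ be the number of steps on $o\to\beta_i^-$, and let $j_0$ be the number of steps on the chain. Then $j_0\leq(R+1)b<q$ and $j_i<q$. Reducing the length modulo the odd number $M$ gives
$$j_0+\sum_{i=1}^bj_iq^i\equiv\sum_{i=1}^b\mu_{\beta_i}q^i\pmod M .$$
Both sides are base $q$ expansions of numbers smaller than $M$. Hence $j_0=0$ and $j_i=\mu_{\beta_i}$ for $i\geq1$.

The steps on the arcs $o\to\beta^-$ thus have total gain $-2|\mu|$. It follows that the test is not weak, that all block steps are full, and that exactly $k$ of them are loop steps. If the monomials $\mon{\theta_\beta+2M}{-2}$ are used $j\leq R$ times, then $M^2$ divides $2Mj$, so $j=0$. The block steps form a selection which fits $\mu$. If $S'$ is its total size, (\ref{eq:hub}) gives $S=S'+z$.

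For a test (T1), (T2) or (T3), put $v_\beta=v_l$ when $\beta$ is $Y_l^c$ or $L_l^c$, and $v_{L_0}=0$. Then $S'\geq ka+\sum_\beta\mu_\beta v_\beta=ka+2r\sigma=S$, which contradicts $z\geq1$. For a test (T4), we have $S'=ka+y+2r\sigma-v_j$ with $y\in kV$. Then $v_j=y+z$, which contradicts the exclusion. \qed
\end{pf}

\begin{proposition}\label{prop:sound}
If $D>\lfloor w/2\rfloor$, then the sum system has a solution.
\end{proposition}
\begin{pf}
Since $\lfloor w/2\rfloor=w-r$, there are a plant $A$ and a run $\pi$ to $f$, of length $n$ and time $t$, such that
\begin{equation}\label{eq:margin}
\text{no run of }A\text{ to }g\text{ has length }n\text{ and time at least }t-(w-r).
\end{equation}

\emph{Step 1: the shape of $\pi$.} Suppose that $\pi$ uses an arc $o\to\beta^-$. Exchange the two monomials of this arc in one step, and end with the monomial of $\beta_b^+\to g$ which restores the length. The time is unchanged, which contradicts (\ref{eq:margin}). So $\pi$ follows the chain.

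Suppose that a block step of $\pi$, of length $n'$, has time at most $h(n')+w-r$. Replace it by the step of $h$ of length $n'+2M$, and end with the shorter monomial of $\beta_b^+\to g$. The length is still $n$, and the time decreases by at most $w-r$. This is again a contradiction. So every block step of $\pi$ has a size, and a deficit at most $r-1$.

The block steps of $\pi$ therefore form a selection, with parameters $k,S,\Delta$. Comparing (\ref{eq:chain}) with the arc $s\to g$ gives $k>R$. Consider another selection, made of copies of steps of $\pi$, with $k$ loop steps, total size $S'$ and total deficit $\Delta'$. Since $r-1\leq w-r$, statements (\ref{eq:chain}), (\ref{eq:hub}) and (\ref{eq:margin}) give two rules.
\begin{itemize}
\item[(a)] If it fits a test $(\mu,Z)$ which is not weak, and $\Delta'\leq\Delta+r-1$, then $S-S'\notin Z$. For (T1), (T2) and (T3), this means that $S'\geq S$.
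\item[(b)] If it fits $\mathcal L$ or $L_0$, and $S'\leq S$, then $\Delta-\Delta'\leq r-1$.
\end{itemize}

\emph{Step 2: plain blocks.} The run $\pi$ has one step on each plain block. Let $\eta$ be the total deficit of these steps. Removing them and applying (b) gives $\eta\leq r-1$. In particular, for each $l$, the step on some $Y_l^c$ is full. Moreover, (a) applies whenever some plain steps are duplicated and others are removed. By (T1), the steps on $Y_l^1,\ldots,Y_l^r$ have the same size, which we call $v_l$. By (T2), the $v_l$ satisfy the equations. Let $\sigma=v_1+\cdots+v_m$.

\emph{Step 3: sizes on loop blocks.} On each loop block, choose a step of $\pi$ of least size and call it \emph{basic}. The other loop steps are called \emph{extra}. There are $k-mr-1\geq r$ of them. Let $a$ be the least size of a loop step of $\pi$. Each modification below adds one loop step and at most one full plain step, so (a) applies.

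Replace an extra step by a loop step of size $a$. The result fits $\mathcal U$, so every extra step has size $a$.

Replace an extra step by the basic step of $L_l^c$, $l\geq1$, and remove the step on $Y_l^1$. By (T3), this basic step has size at least $a+v_l>a$. Hence all extra steps lie on $L_0$, all steps on $L_0$ have size $a$, and each other loop block has a single step.

Replace the step on $L_l^c$ by a step on $L_0$, and duplicate a full step on some $Y_l^{c'}$. By (T3), the step on $L_l^c$ has size at most $a+v_l$.

So this size is exactly $a+v_l$, and $S=ka+2r\sigma$.

\emph{Step 4: deficits on loop blocks.} The steps on $L_0$ have the same length, hence the same deficit $\delta$. Let $\delta_l^c$ be the deficit of the step on $L_l^c$. Suppose that $\delta_l^c<\delta$. Remove the plain steps and replace $r$ extra steps by the step on $L_l^c$. Then $S'=S-r\sigma+rv_l\leq S$ and $\Delta'\leq\Delta-r$, which contradicts (b). So $\delta_l^c\geq\delta$ for all $l$ and $c$, and $\Delta\geq k\delta+\eta$.

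Rule (b), applied to $k$ steps on $L_0$, gives $\sum_{l,c}(\delta_l^c-\delta)\leq r-1$. Hence each $l\geq1$ has a copy $c_l$ with $\delta_l^{c_l}=\delta$.

\emph{Step 5: exclusions.} Suppose that an exclusion fails, i.e., $v_j=v_{l_1}+\cdots+v_{l_k}+z$ with $l_i\in V$ and $z\in Z$. For each $i$, select the step on $L_{l_i}^{c_{l_i}}$, or a step on $L_0$ if $l_i=0$. Select each plain step twice, except the step on $Y_j^1$, which is selected once. This selection fits a test (T4) of the exclusion, and
$$\Delta'\leq k\delta+2\eta\leq\Delta+r-1,\qquad S'=ka+(v_j-z)+2r\sigma-v_j=S-z .$$
This contradicts (a). So $k,v_1,\ldots,v_m$ is a solution. \qed
\end{pf}

\begin{thm}\label{thm:undecidable}
For every $w\geq1$ there is a dimension $d$ such that no algorithm separates the $d\times d$ interval systems of width $w$ with $D\geq w$ from those with $D\leq\lfloor w/2\rfloor$. This holds for a family of systems which satisfy $\uA\preceq w\otimes\lA$ and differ by a single, exactly known entry. In particular, no algorithm always encloses a finite $D$ in an interval of length less than $w/2$.
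\end{thm}
\begin{pf}
Let $W$ be recursively enumerable and not recursive. Apply the construction of Section \ref{sec:construction} to the systems $\Sigma_\nu$ of Lemma \ref{lem:arith}. Only the weight of $o\to g$ depends on $\nu$. By Propositions \ref{prop:complete} and \ref{prop:sound}, $D\geq w$ if $\nu\in W$, and $D\leq\lfloor w/2\rfloor$ otherwise. The case $D=+\infty$ is recognized by Theorem \ref{thm:enclosure}, and an interval of length less than $w/2$ cannot meet both ranges. \qed
\end{pf}

\begin{rem}
The graph can be taken strongly connected, with $x_f-x_g$ equal to the sojourn time in a place. Add the arc $g\to f$ with weight $e$, and the arc $f\to s$ with weight $\gamma$. If $F$ and $G$ are the former series $x_f^A$ and $x_g^A$, the new ones are $(F\oplus G)H$ and $GH$, where $H=(\gamma(F\oplus G))^\ast$. So the bound $D\leq\lfloor w/2\rfloor$ is preserved. In the proof of Proposition \ref{prop:complete}, a run of length at most $n$ which returns $j\geq1$ times to $s$ has gain at most $k+2R(j+1)-\omega j<k$. So the bound $D\geq w$ is preserved too.
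\end{rem}

The inputs $u\in\sd$ such that $x_f^Au\preceq\tau\odot(x_g^Au)$ for all plants are closed under arbitrary sums. Hence there is a greatest such input $\Pi(u_0)$ below any reference $u_0$. The mapping $\Pi$ is a projector, and it is the robust counterpart of the one in \cite{BHMR12}. Since $\Pi(e)=e$ is equivalent to $D\leq\tau$, the case $w=1$ of Theorem \ref{thm:undecidable} gives the following statement.

\begin{cor}
For interval systems of width one and of a suitable fixed dimension, it is undecidable whether $x_f\preceq x_g$ holds for all plants. Equivalently, it is undecidable whether $\Pi(e)=e$ for $\tau=0$.
\end{cor}

\section{Exact computation for finitely many throughputs}\label{sec:exact}

In Section \ref{sec:undec}, the throughput of $f$ depends on the size $a$ and takes infinitely many values. This section shows that undecidability requires this feature.

\begin{exmp}
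Let $f$ carry a loop with bounds $\lA_\alpha(n)=n$ and $\uA_\alpha(n)=n+1$ for $n\geq1$. Both bounds have rate $1$. However, if a plant first leaves the lower bound at index $a$, then the loop contributes $1+1/a$ to $\rho_f(A)$.
\end{exmp}

\begin{proposition}\label{prop:onerate}
If $\rho_f(\lA)=\rho_f(\uA)$, then $D>\tau$ is decidable.
\end{proposition}
\begin{pf}
Let $\lambda$ be this common value, so that $\rho_f(A)=\lambda$ for every plant. It is the rate of a periodic series, and we replace $P$ by a multiple such that $P\lambda\in\Zset$. For a run $\pi$ of admissible steps, let $A_\pi$ be the least plant having these steps. Call $\pi$ a \emph{witness} if it goes from $s$ to $f$ and its length and time satisfy
$$t\geq\lambda n-C\qquad\text{and}\qquad x_g^{A_\pi}(n)<t-\tau .$$
By Lemma \ref{lem:linear}, $D>\tau$ holds if and only if there is a witness. By the same lemma, every segment of a witness satisfies $|t-\lambda n|\leq C'$, where $C'=C+2dC_0$. The relevant arcs have rate at most $\lambda$. So (\ref{eq:C0}) gives a computable $N\geq n_0$ such that the long steps of a witness lie on arcs of rate $\lambda$.

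Take a witness $\pi$ with the fewest steps. Suppose that it has two long steps on the same arc, and that the two prefixes ending with them have equal scores and congruent lengths modulo $P$. The part of $\pi$ after the first step, up to and including the second one, is a closed walk with score $0$ and some length $Pa$. Delete it and elongate the first step by $a$. The new run $\pi'$ has admissible steps, and it has the same length and time as $\pi$. The new step has the end nodes, the length and the time of a run of $A_\pi$. Hence $A_{\pi'}\preceq A_\pi^\ast$, and so $A_{\pi'}^\ast\preceq A_\pi^\ast$. Thus $\pi'$ is a witness with fewer steps, a contradiction. It follows that $\pi$ has at most $r_0=d^2P(2PC'+1)$ long steps.

Now enumerate the sets $T$ of short admissible steps, the lists $\kappa_1,\ldots,\kappa_r$ of $r\leq r_0$ reduced steps on arcs of rate $\lambda$ (repetitions are allowed and are marked separately), and the integers $p$ with $|p|\leq PC'$. For each choice, define two semilinear sets.
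\begin{itemize}
\item $Z$ consists of the pairs $(\ell+P\sum_ja_j,\,a)$, where $a\in\Nset^r$ and $\ell$ is the length of a skeleton ending at $f$ with score $p$ and $c=(1,\ldots,1)$.
\item $\Gamma$ consists of the pairs $(\ell+i,\,Pc)$, where $i\in\Nset$ and $(\ell,c)$ comes from a skeleton ending at $g$ with score at least $p-P\tau+P\lambda i$.
\end{itemize}
Let $(n,a)\in Z$ and $t=\lambda n+p/P$. Let $A$ be obtained from $A_T$ by adding each $\kappa_j$ elongated by $a_j$. Then $x_f^A(n)\geq t$. Moreover, $x_g^A(n)\geq t-\tau$ holds exactly when $n=c_0+c'\cdot a$ for some $(c_0,c')\in\Gamma$; the integer $i$ accounts for runs shorter than $n$. The plant $A_\pi$ of a witness with the fewest steps arises in this way. Hence $D>\tau$ holds if and only if, for some choice, some point of $Z$ has no such representation. This is decidable by Lemma \ref{lem:generic}. \qed
\end{pf}

\begin{thm}\label{thm:exact}
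There is an algorithm which computes $D$ for every interval system such that the set $\{\rho_f(A)\mid A\text{ is a plant}\}$ is finite.
\end{thm}
\begin{pf}
For $J\geq n_0$, group the plants according to their coefficients of index less than $J$. There are finitely many groups. Each group is the set of plants of a computable interval system $[\lA',\uA']$, whose bounds agree below $J$. Increase $J$ until $\rho_f(\lA')=\rho_f(\uA')$ in every group.

This search stops. Let $\zeta>0$ be such that distinct values of $\rho_f$ differ by more than $\zeta$, and let $J>dC_0/\zeta$. Suppose that $\rho_f(\uA')>\rho_f(\lA')$. The rates of the relevant arcs are at most $\rho_f(\lA')$. So $\uA'$ has a run around an elementary circuit of relevant arcs with $t>(\rho_f(\lA')+\zeta)n$. By (\ref{eq:C0}), $t\leq\rho_f(\lA')n+dC_0$, and hence $n<J$. This run is then also a run of $\lA'$, which contradicts the definition of $\rho_f(\lA')$.

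Applying Proposition \ref{prop:onerate} to each group decides whether $D>\tau$. The value of $D$ is then found as in the proof of Theorem \ref{thm:enclosure}. \qed
\end{pf}

\begin{rem}
By the definition of $\rho_f$, the assumption holds when no uncertain arc lies on a circuit. It also holds when some relevant arc, such as an input, has a rate at least equal to the ratio $t/n$ of every run of $\uA$ around a relevant circuit. In both cases $\rho_f$ is constant.
\end{rem}

\section{Conclusion}

Time windows have been studied for live systems whose entries range over intervals of causal series, with periodic bounds and finite width $w$. The worst-case separation can be enclosed in an interval of length $w$, but not always in one of length less than $w/2$. It can be computed exactly when the throughput of the constrained transition takes finitely many values. The exactness of idempotent interval analysis therefore does not extend to the robust verification of $x\preceq B\odot x$, although a guaranteed answer remains available at the precision of the data. The best length for $w\geq2$, between $\lceil w/2\rceil$ and $w$, is not determined here. The complexity of the algorithms, and enclosures for intervals whose bounds have different rates, are also left open.

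\begin{thebibliography}{99}

\bibitem{BCOQ} F.~Baccelli, G.~Cohen, G.J.~Olsder, J.-P.~Quadrat, \emph{Synchronization and Linearity}, Wiley, 1992.

\bibitem{BGW17} T.~Bogart, J.~Goodrick, K.~Woods, Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior, \emph{Discrete Analysis} (2017), paper 4.

\bibitem{BT08} A.~Bouillard, \'E.~Thierry, An algorithmic toolbox for network calculus, \emph{Discrete Event Dyn. Syst.} 18 (2008) 3--49.

\bibitem{BHMR12} T.~Brunsch, L.~Hardouin, C.A.~Maia, J.~Raisch, Duality and interval analysis over idempotent semirings, \emph{Linear Algebra Appl.} 437 (2012) 2436--2454. Extended version: arXiv:1306.1129.

\bibitem{ES69} S.~Eilenberg, M.P.~Sch\"utzenberger, Rational sets in commutative monoids, \emph{J. Algebra} 13 (1969) 173--191.

\bibitem{FZDF10} J.~Fortin, P.~Zieli\'nski, D.~Dubois, H.~Fargier, Criticality analysis of activity networks under interval uncertainty, \emph{J. Scheduling} 13 (2010) 609--627.

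\bibitem{Gaubert92} S.~Gaubert, \emph{Th\'eorie des syst\`emes lin\'eaires dans les dio\"{\i}des}, PhD thesis, \'Ecole des Mines de Paris, 1992.

\bibitem{GS66} S.~Ginsburg, E.H.~Spanier, Semigroups, Presburger formulas, and languages, \emph{Pacific J. Math.} 16 (1966) 285--296.

\bibitem{HCLL09} L.~Hardouin, B.~Cottenceau, M.~Lhommeau, E.~Le~Corronc, Interval systems over idempotent semiring, \emph{Linear Algebra Appl.} 431 (2009) 855--862.

\bibitem{HBAB95} H.~Hulgaard, S.M.~Burns, T.~Amon, G.~Borriello, An algorithm for exact bounds on the time separation of events in concurrent systems, \emph{IEEE Trans. Comput.} 44 (1995) 1306--1317.

\bibitem{Krob94} D.~Krob, The equality problem for rational series with multiplicities in the tropical semiring is undecidable, \emph{Internat. J. Algebra Comput.} 4 (1994) 405--425.

\bibitem{LCH14} E.~Le~Corronc, B.~Cottenceau, L.~Hardouin, Container of $(\min,+)$-linear systems, \emph{Discrete Event Dyn. Syst.} 24 (2014) 15--52.

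\bibitem{LHCJ04} M.~Lhommeau, L.~Hardouin, B.~Cottenceau, L.~Jaulin, Interval analysis and dioid: application to robust controller design for timed event graphs, \emph{Automatica} 40 (2004) 1923--1930.

\bibitem{LS01} G.L.~Litvinov, A.N.~Sobolevski\u{\i}, Idempotent interval analysis and optimization problems, \emph{Reliable Computing} 7 (2001) 353--377.

\bibitem{MS25} A.~Mansutti, M.R.~Starchak, One-parametric Presburger arithmetic has quantifier elimination, in: \emph{Proc. MFCS 2025}; arXiv:2506.23730.

\bibitem{Mat93} Yu.V.~Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{MAA22} M.S.~Mufid, D.~Adzkiya, A.~Abate, SMT-based reachability analysis of high dimensional interval max-plus linear systems, \emph{IEEE Trans. Automat. Control} 67 (2022).

\bibitem{Parikh66} R.J.~Parikh, On context-free languages, \emph{J. ACM} 13 (1966) 570--581.

\bibitem{PR22} G.A.~P\'erez, R.~Raha, Revisiting parameter synthesis for one-counter automata, in: \emph{Proc. CSL 2022}; arXiv:2005.01071.

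\bibitem{Robinson49} J.~Robinson, Definability and decision problems in arithmetic, \emph{J. Symbolic Logic} 14 (1949) 98--114.

\bibitem{ZR25} D.~Zorzenon, J.~Raisch, Infinite precedence graphs for consistency verification in P-time event graphs, arXiv:2504.05056, 2025.

\end{thebibliography}

\end{document}
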